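# The Exact Competitive Ratio of Online Electric Vehicle Charging with Power-Law Costs and Time-Varying Rate Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the valley-filling problem of Gan, Topcu and Low when each electric vehicle (EV) becomes known only on arrival. The base demand is nonnegative, the rate limits are arbitrary functions of time, and the cost is $U(x)=x^p$ with $1<p<\infty$. We determine the best competitive ratio $C_p$ over all horizons and fleet sizes, as an explicit one-parameter optimization. For the quadratic cost $C_2\approx2.54$, whereas the online algorithm of Gan, Topcu and Low has ratio at least 4. In general that algorithm has ratio at least $p^p$, while $C_p<p^p$ and $C_p^{1/p}\sim p/\ln p$ as $p\to\infty$. The lower bound uses EVs with non-contiguous availability, and it holds even for randomized protocols that know the arrival statistics. The matching deterministic protocol comes from a minimax argument and is not claimed to be efficient or decentralized.**

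***Index Terms*—Electric vehicle charging; competitive analysis; martingale inequalities.**

NOTATION

| Symbol | Meaning |
|---|---|
| $t$, $n$ | slot index, $t\in\{1,\dots,T\}$, and EV index |
| $D$, $y$ | base demand and total demand profiles |
| $a_n$, $R_n$ | arrival slot and charging rate sum of EV $n$ |
| $r_n$, $\overline r_n$ | charging profile and rate limit profile of EV $n$ |
| $p$, $q$ | cost exponent and its conjugate, $q=p/(p-1)$ |
| $\pi$ | price profile |
| $x^+$ | $\max\{0,x\}$ |

## I. Introduction

Gan, Topcu and Low [1] schedule EV charging by minimizing a convex function of the total demand. Their price-based protocols converge to an optimum for any time-dependent rate limits, provided that every EV negotiates from the start. For EVs that appear over time they propose a receding-horizon variant, Online A1, and leave its analysis open. We ask how close to the offline optimum any online protocol can come in their model.

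Earlier work on the cost $x^p$ falls into three groups. In *speed scaling* [2], each job has one time window and no rate limit. Repeated re-optimization then has competitive ratio $p^p$ [2], [3]. Another algorithm achieves $2(p/(p-1))^pe^p$ [3], and $e^{p-1}/p$ is a lower bound [4]. For *single windows with constant rate limits*, reference [5] obtains 2.39 for quadratic costs, and reference [6] extends the bound $p^p$. For *arbitrary availability sets*, greedy water-filling achieves $p^p$ [8], building on [7]. Water-filling is minimax optimal when each request must be allocated irrevocably on arrival [9].

A charging protocol, however, commits only to the current slot. For arbitrary availability, the best bounds we know of are thus $e^{p-1}/p$ and $p^p$. For $p=2$ they are about 1.36 and 4.

This paper closes the gap. First, we construct instances that force a ratio arbitrarily close to an explicit constant $C_p$. Second, we show that a deterministic protocol attains $C_p$ for all rate limits and all nonnegative base demands. Third, we evaluate $C_p$ for $p=2$ and for large $p$. Both evaluations show that general availability is harder than the single-window models of [5] and [3].

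Several tools are borrowed. The function $f$ of section III is built from the pathwise form of Doob's inequality [10], and we analyze it with Azéma–Yor martingales [11]. The upper bound uses martingale multipliers [12], the Crandall–Tartar contraction argument [13], and the minimax principle [14]. The lower bound substitutes a nearly extremal object into itself, as in Burkholder's method [15].

Section II gives the model and section III defines $C_p$. Section IV proves the two bounds. Special cases are treated in section V and variants of the model in section VI.

## II. Problem Formulation

An *instance* consists of a horizon $T$, a base demand $D\succeq0$, and finitely many EVs. EV $n$ has an arrival slot $a_n$, a rate limit $\overline r_n\succeq0$ that vanishes before $a_n$, and a requirement $0\le R_n\le\sum_t\overline r_n(t)$. A charging profile is *feasible* if
$$0\le r_n(t)\le\overline r_n(t),\qquad \sum_t r_n(t)=R_n$$
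for all $n$ and $t$. Fix $1<p<\infty$. The cost of a profile is
$$L:=\sum_t y(t)^p,\qquad y:=D+\sum_n r_n .$$
Let $L^*$ be the least cost of a feasible profile. This is problem OC of [1] with $U(x)=x^p$.

*Definition 1:* An *online protocol* knows $T$ and $D$. It learns $(R_n,\overline r_n)$ at the start of slot $a_n$, fixes the rates $r_n(t)$ in slot $t$, and always produces a feasible profile. It is *$C$-competitive* if $L\le CL^*$ on every instance.

*Definition 2:* A *random instance* is a probability distribution on finitely many instances with a common horizon. It is *simple* if $D=0$ and $\overline r_n(t)\in\{0,R_n\}$ in all of them.

*Remark 1:* The theorems of [1] allow any $\overline r_n\succeq0$, although its examples use a single charging window. Our lower bound needs this generality.

## III. Optimal Competitive Ratio

For a parameter $b\in(0,1)$ and for $v\in[b,1]$, define
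$$\psi(v):=\left(v^q-qb^{q-1}v+(q-1)b^{q-1}\right)^{1/q}.$$
This function is strictly increasing, with
$$\psi(b)^q=(q-1)b^{q-1}(1-b)>0,\qquad \psi(1)<1. \tag{1}$$
Define
$$G(v):=\exp\left(-\int_b^v\frac{\psi'(u)}{(1-u)\psi(u)}\,du\right),\qquad \gamma(b):=\psi(b)+\int_b^1\psi'(v)G(v)\,dv,$$
and set
$$\gamma_p:=\sup_{0<b<1}\gamma(b),\qquad C_p:=\gamma_p^{-p}.$$

*Theorem 1:* Let $1<p<\infty$. In the model of section II, a $C$-competitive online protocol exists if and only if $C\ge C_p$.

Theorem 1 follows from Theorems 2 and 3 below. Both use the function
$$f(x,m):=m\,\psi(\max\{x/m,\,b\}),\qquad 0\le x\le m,$$
with $f(0,0):=0$. Its arguments will be a price and the running maximum of the forecasts of that price.

*Property 1:* The function $f$ is positively homogeneous and nondecreasing in each argument. Moreover,
$$f(x,m)^q\le x^q-b^{q-1}m^{q-1}\big(qx-(q-1)m\big), \tag{2}$$
with equality if $x\ge bm$.

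*Proof:* The map $v\mapsto v^q-qb^{q-1}v$ decreases on $[0,b]$ and increases on $[b,1]$. This gives (2) and monotonicity in $x$. If $x>bm$, then $\partial_m(f^q)=q(q-1)b^{q-1}m^{q-2}(m-x)\ge0$. Otherwise $f=\psi(b)m$. ∎

*Property 2:* Let $X$ be a bounded, nonnegative, continuous martingale on $[0,t]$ with running maximum $M$. Then $\mathbb E f(X_t,M_t)^q\le\mathbb E X_t^q$.

*Proof:* Integrate Doob's inequality $z\,\mathbb P(M_t\ge z)\le\mathbb E[X_t;M_t\ge z]$ against $z^{q-2}dz$. This gives $(q-1)\mathbb E M_t^q\le q\,\mathbb E[X_tM_t^{q-1}]$. Now apply (2). ∎

*Property 3:* Let $(X_s)_{s\ge0}$ be a nonnegative continuous martingale that starts at a constant $X_0$ and tends to 0 almost surely. Let $M$ be its running maximum and let $Z:=\inf_s f(X_s,M_s)$. Then $\mathbb E Z=\gamma(b)X_0$.

*Proof:* The case $X_0=0$ is trivial, so by homogeneity take $X_0=1$. Then $\psi(b)\le Z\le\psi(1)$. Fix $z=\psi(v)$ with $b<v<1$. Put $m_1:=z/\psi(b)$ and
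$$h(m):=m\,\psi^{-1}(z/m)\in(0,m),\qquad 1\le m\le m_1.$$
While $M\le m_1$, we have $f(X,M)\le z$ exactly when $X\le h(M)$. Once $M\ge m_1$, we have $f(X,M)\ge z$ forever.

Stop when $X=h(M)$ or $M=m_1$. One of these occurs because $X\to0$. The probability of stopping at $M=m_1$ lies between $\mathbb P(Z>z)$ and $\mathbb P(Z\ge z)$.

For any continuously differentiable $Q$, the process $Q(M)+Q'(M)(X-M)$ is a local martingale [11]. Take
$$Q(m):=\exp\left(-\int_m^{m_1}\frac{du}{u-h(u)}\right).$$
The process then equals $Q(M)(X-h(M))/(M-h(M))$. It stays in $[0,1]$ until we stop, and it ends at 1 if $M=m_1$ and at 0 otherwise. The probability in question is therefore $Q(1)$.

The substitution $u=z/\psi(w)$ gives $Q(1)=G(v)$. Since $G$ is continuous, $\mathbb P(Z>\psi(v))=G(v)$. Integrating this tail proves the claim. ∎

## IV. Matching Bounds

### A. Lower Bound

*Theorem 2:* For every $C<C_p$ there is a simple random instance on which every online protocol has $\mathbb E L>C\,\mathbb E L^*$.

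We describe the instances through a random price path. Fix $\delta>0$. Let $V_0=1$, and at each step multiply $V$ independently by $e^{\delta}$ with probability $1/(1+e^\delta)$ and by $e^{-\delta}$ otherwise. Then $V$ is a martingale in its natural filtration $(\mathcal V_s)$.

*Definition 3:* A *plan of weight $W>0$* consists of the following nonnegative random variables, on finitely many steps $0,\dots,H$:

1) adapted *weights* $w_s$, with $\sum_sw_s=W$ on every path;
2) adapted *requests* $e_a$;
3) *allocations* $x_{a,s}$ for $s\ge a$, with $\sum_sx_{a,s}=e_a$ and with $x_{a,s}=0$ whenever $w_s=0$. Allocations may depend on the entire path of $V$.

Put $\bar x_s:=\mathbb E[\sum_ax_{a,s}\mid\mathcal V_s]$. With $0/0:=0$, define
$$J:=\mathbb E\sum_ae_aV_a,\qquad K:=\mathbb E\sum_sw_sV_s^q,\qquad A:=\mathbb E\sum_s\frac{\bar x_s^{\,p}}{w_s^{\,p-1}} .$$

The weight $w_s$ is the amount of time spent at price $V_s$, and $x$ is an offline schedule. Its cost $A$ involves only conditional means, because the actual instance will make many EVs with independent futures share each slot.

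For the rest of this subsection, suppose that $\rho_0>0$ satisfies the following hypothesis.

**(H)** Every simple random instance admits an online protocol with $\mathbb E L\le\rho_0^p\,\mathbb E L^*$.

Theorem 2 amounts to showing that $1/\rho_0\le\gamma_p$.

*Lemma 1:* Under (H), every plan satisfies $J\le\rho_0K^{1/q}A^{1/p}$.

The appendix proves Lemma 1 by turning a plan into a simple random instance.

*Proof of Theorem 2:* Fix $\rho>\rho_0$. Define the *deficit* of a plan as
$$\Delta:=K+(q-1)A-qJ/\rho ,$$
and let $\beta=\beta(\delta)$ be the infimum of $\Delta$ over plans of weight 1. By scaling, every plan of weight $W$ has $\Delta\ge\beta W$.

*Step 1: Choice of $b$.* A plan of weight 1 has $\mathbb E\sum_sw_sV_s=1$ by optional stopping, so $K\ge1$ by Jensen's inequality. Lemma 1 and Young's inequality give $qJ/\rho\le(\rho_0/\rho)^qK+(q-1)A$. On the other hand, the one-step plan with $w_0=1$ and $e_0=\rho^{1-q}$ has deficit $1-\rho^{-q}$. Hence
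$$0<1-(\rho_0/\rho)^q\le\beta\le1-\rho^{-q}<1 .$$
For small $\delta$ we can therefore choose $b=e^{-d\delta}$, with $d$ a positive integer, such that $b^{q-1}=\beta+o(1)$ and $b$ stays in a compact subset of $(0,1)$. Here and below, $o(1)$ refers to $\delta\to0$.

*Step 2: A single request.* Let $M_s:=\max_{u\le s}V_u$, $F_s:=f(V_s,M_s)$ and $Y_s:=\min_{u\le s}F_u$, with $Y_{-1}:=\infty$. The first time $\sigma$ at which $V_\sigma=bM_\sigma$ is almost surely finite, and $F_s\ge F_\sigma$ for $s\ge\sigma$. So $F$ attains its overall minimum, first at some time $\theta\le\sigma$.

Put $\Gamma:=\mathbb E F_\theta\le1$. We claim that
$$\Gamma\le e^\delta\gamma_p. \tag{3}$$
Realize $V$ by observing a geometric Brownian martingale $X$, with $X_0=1$, whenever it reaches a point of $e^{\delta\mathbb Z}$ other than the last one observed. At any time, the latest observation is at most $e^\delta X$, and the maximum of the observations is at most that of $X$. Properties 1 and 3 now give (3).

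Issue one request $e_0=1$ and allocate all of it to step $\theta$. Thus $\bar x_s=\mathbb P(\theta=s\mid\mathcal V_s)$. Choose $w_s:=\bar x_sF_s^{1-q}$. Since $(p-1)(q-1)=1$,
$$\mathbb E\sum_s\frac{\bar x_s^{\,p}}{w_s^{\,p-1}}=\mathbb E\sum_sw_sF_s^q=\mathbb E\sum_s\bar x_sF_s=\Gamma. \tag{4}$$
Write $K_0:=\mathbb E\sum_sw_sV_s^q$. We do not yet have a plan, because $\sum_sw_s$ is random and the number of steps is unbounded.

*Step 3: Unused weight is released only at record prices.* For $0\le j\le d$ let $\psi_j:=\psi(e^{-j\delta})$, a strictly decreasing sequence. Let $g_j$ be the probability that $F$ never falls below its present value, given that at present $V=e^{-j\delta}M$. By homogeneity $g_j$ does not depend on $M$, and $g_d=1$.

If $F_s<Y_{s-1}$ and $V_s=e^{-j\delta}M_s$, then $w_s=g_j(M_s\psi_j)^{1-q}$. If $F_s\ge Y_{s-1}$, then $w_s=0$. Define the *reserve*
$$\omega_s:=\sum_{j=0}^d g_j(M_s\psi_j)^{1-q}\,\mathbf 1\{M_s\psi_j<Y_s\},$$
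the constant $W:=w_0+\omega_0$, and the *released weights*
$$u_0:=0,\qquad u_s:=\omega_{s-1}-\omega_s-w_s\quad(s\ge1).$$
There are three cases for $s\ge1$.

- If $M_s=M_{s-1}$ and $F_s\ge Y_{s-1}$, then $w_s=0$ and the reserve is unchanged. So $u_s=0$.
- If $M_s=M_{s-1}$ and $F_s=M_s\psi_j<Y_{s-1}$, then $M_s\psi_{j-1}=F_{s-1}\ge Y_{s-1}$. The reserve loses exactly its $j$th term, which equals $w_s$. So $u_s=0$.
- If $M_s>M_{s-1}$, then $F_s>F_{s-1}$, so $w_s=0$ and $Y_s=Y_{s-1}$. No term of the reserve increases. So $u_s\ge0$.

Thus $u_s\ge0$, and $u_s>0$ only when $V_s=M_s$.

Next, $\omega_s>0$ holds exactly when $M_s\psi_d<Y_s$. In that case $s<\sigma$, $M_s<1/\psi_d$ and $1\le\omega_s\le W$. The reserve therefore vanishes by time $\sigma$, the walk is bounded until it does, and
$$\sum_s(w_s+u_s)=W\quad\text{almost surely}. \tag{5}$$

*Step 4: The value of the released weight.* Put $S:=\mathbb E\sum_su_sV_s^q$. Define
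$$c:=q\,\frac{e^{q\delta}-e^\delta}{e^{q\delta}-1}=q-1+o(1),\qquad N_s:=M_s^{q-1}(qV_s-cM_s).$$
The choice of $c$ makes the identity $N_s-N_{s-1}=qM_{s-1}^{q-1}(V_s-V_{s-1})$ hold also when $M$ increases. So $N$ is a martingale. Optional stopping with the adapted weights in (5) gives $\mathbb E\sum_s(w_s+u_s)N_s=WN_0$. Since $N_s=(q-c)V_s^q$ whenever $u_s>0$, this reads
$$(q-c)(W-S)=\mathbb E\sum_sw_sN_s .$$
By (4), $\mathbb E\sum_sw_sM_s^q\le\psi(b)^{-q}$, which stays bounded as $\delta\to0$. Also, $w_s>0$ implies $s\le\sigma$, and then (2) is an equality at $(V_s,M_s)$. Therefore
$$\beta(W-S)=\mathbb E\sum_sw_s(V_s^q-F_s^q)+o(1)=K_0-\Gamma+o(1). \tag{6}$$

*Step 5: Recycling the released weight.* Keep $\delta$ fixed and truncate the construction at a large step $H$. That is, give step $H$ the weight $\omega_{H-1}$ and the allocation $\mathbf 1\{\theta\ge H\}$, and release nothing from step $H$ on. This is admissible because $\theta\ge H$ implies $\omega_{H-1}>0$. The contributions of step $H$ to $K$ and $A$ are bounded, and they vanish unless $\sigma\ge H$. So they tend to 0 as $H\to\infty$.

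Take a plan of weight 1 with deficit at most $\beta+\eta$, where $\eta>0$. At every step $s<H$ with $u_s>0$, start a copy of it on the walk $(V_{s+i}/V_s)_{i\ge0}$. Multiply the weights of the copy by $u_s$, and its requests and allocations by $u_sV_s^{q-1}$. Conditionally on $\mathcal V_s$, this multiplies each of $J$, $K$ and $A$ by $u_sV_s^q$.

Add all these copies to the truncated construction. The total weight is $W$ on every path, so the sum is a plan. The quantities $J$ and $K$ are additive. The quantity $A$ is subadditive, since $x^p/w^{p-1}$ is jointly convex and homogeneous of degree one. Letting $H\to\infty$ and $\eta\to0$, we obtain
$$\beta W\le K_0+(q-1)\Gamma-q/\rho+\beta S .$$
By (6), this says $1/\rho\le\Gamma+o(1)$. Apply (3), let $\delta\to0$, and then let $\rho\downarrow\rho_0$. We conclude that $1/\rho_0\le\gamma_p$. ∎

### B. Upper Bound

*Theorem 3:* There is a deterministic $C_p$-competitive online protocol. It needs to learn $D(t)$ only in slot $t$.

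Regard $D(t)$ as an EV that arrives in slot $t$ and can charge only there. We may then assume $D=0$. The *history* at slot $t$ is the list of EVs announced up to that slot.

*Lemma 2:* Every random instance admits an online protocol with $\mathbb E L\le C_p\,\mathbb E L^*$.

*Proof:* The possible histories form a finite tree, and the online protocols on this tree form a nonempty polytope. Choose a protocol that minimizes $\mathbb E L$, and define the prices $\pi_t:=y(t)^{p-1}$. Each $\pi_t$ is a function of the history at slot $t$. Let $r^*$ be an offline optimal profile, with total demand $y^*$. Fix $b\in(0,1)$.

*Step 1: Continuous forecasts.* Generate the instance from a Brownian motion $B$, using $B_t-B_{t-1}$ to draw the history at slot $t$ given the preceding one. For a nonnegative function $\xi$ of the instance, define
$$X^\xi_s:=\begin{cases}\mathbb E[\xi\mid B_u,\ u\le s],& s\le T,\\ \xi\exp\big(B_s-B_T-(s-T)/2\big),& s\ge T.\end{cases}$$
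This is a continuous martingale that tends to 0, and it is monotone in $\xi$. At an integer time $t\le T$, it equals the conditional expectation of $\xi$ given the history at slot $t$. Put
$$\mu_t:=f\Big(\pi_t,\ \max_{s\le t}X_s^{\pi_t}\Big).$$
Property 2 gives
$$\mathbb E\sum_t\mu_t^q\le\mathbb E\sum_t\pi_t^q=\mathbb E L. \tag{7}$$

*Step 2: The online bill of one EV.* Fix an EV $n$ together with the history at its arrival slot $a$. In Steps 2 and 3, expectations are conditional on that history and $t$ ranges over $a,\dots,T$.

By first-order optimality, $r_n$ minimizes $\mathbb E\langle\pi,r_n\rangle$ among the online charging rules for this EV. Since $\pi\succeq0$ and a rule can stop once it has delivered $R_n$, the minimum is unchanged if we require only $\sum_tr_n(t)\ge R_n$. Dualize this constraint in each instance. Linear programming duality gives a function $\lambda\ge0$ of the instance such that
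$$\mathbb E\langle\pi,r_n\rangle=R_n\,\mathbb E\lambda-\sum_t\overline r_n(t)\,\mathbb E\big(X^\lambda_t-\pi_t\big)^+. \tag{8}$$

*Step 3: The offline bill of the same EV.* Define
$$Z(\xi):=\inf_{s\ge a}f\Big(X_s^\xi,\ \max_{a\le u\le s}X_u^\xi\Big).$$
By Properties 1 and 3, $Z$ is monotone in $\xi$ and $\mathbb E Z(\xi)=\gamma(b)\,\mathbb E\xi$. Hence, as in [13],
$$\mathbb E\big(Z(\lambda)-Z(\xi)\big)^+\le\mathbb E\big[Z(\max\{\lambda,\xi\})-Z(\xi)\big]=\gamma(b)\,\mathbb E(\lambda-\xi)^+. \tag{9}$$

For a given $t$, take $\xi:=\lambda\pi_t/X_t^\lambda$ where $X^\lambda_t>0$, and $\xi:=\pi_t$ elsewhere. Then $X_s^\xi=X_s^{\pi_t}$ for $a\le s\le t$, so $Z(\xi)\le\mu_t$. Also, $\mathbb E(\lambda-\xi)^+=\mathbb E(X_t^\lambda-\pi_t)^+$. Thus (9) yields
$$\mathbb E\big(Z(\lambda)-\mu_t\big)^+\le\gamma(b)\,\mathbb E\big(X_t^\lambda-\pi_t\big)^+. \tag{10}$$

Feasibility of $r_n^*$ implies, on every path,
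$$\langle\mu,r_n^*\rangle\ge R_nZ(\lambda)-\sum_t\overline r_n(t)\big(Z(\lambda)-\mu_t\big)^+ .$$
Taking expectations and using (8) and (10), we get
$$\mathbb E\langle\mu,r_n^*\rangle\ge\gamma(b)\,\mathbb E\langle\pi,r_n\rangle.$$

*Step 4: Summation.* Sum this inequality over all EVs and arrival histories, weighted by the probabilities of those histories. Hölder's inequality and (7) give
$$\gamma(b)\,\mathbb E L=\gamma(b)\,\mathbb E\langle\pi,y\rangle\le\mathbb E\langle\mu,y^*\rangle\le(\mathbb E L)^{1/q}(\mathbb E L^*)^{1/p}.$$
So $\mathbb E L\le\gamma(b)^{-p}\,\mathbb E L^*$ for every $b$. The protocol does not depend on $b$, and the lemma follows. ∎

*Proof of Theorem 3:* Fix $T$ and a finite set of instances. The quantity $\mathbb E[L-C_pL^*]$ is continuous, convex in the protocol, and linear in the distribution on this set. Both variables range over compact convex sets. By the minimax theorem and Lemma 2, one protocol has $L\le C_pL^*$ on every instance of the set.

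Now consider all instances of horizon $T$. A decision rule assigns to each history a vector of rates in a compact box. By Tychonoff's theorem these rules form a compact space. For each instance, the rules that are feasible on it and satisfy $L\le C_pL^*$ form a closed subset. We have shown that any finitely many of these subsets intersect. Hence all of them do. ∎

## V. Case Studies

*Quadratic cost:* This is the cost used in the simulations of [1].

*Corollary 1:*
$$C_2=\left(\sup_{0<\alpha<\pi/2}\ \cot\alpha\int_0^\alpha e^{\varphi\cot\alpha}\tan\varphi\,d\varphi\right)^{-2}.$$

*Proof:* Put $b=\cos^2\alpha$ and $v=b+\sin\alpha\cos\alpha\tan\varphi$, where $0\le\varphi\le\alpha$. Then
$$\psi=\frac{\sin\alpha\cos\alpha}{\cos\varphi},\qquad \frac{d\ln G}{d\varphi}=-\frac{\sin\varphi}{\sin\alpha\,\sin(\alpha-\varphi)},\qquad G=\frac{\sin(\alpha-\varphi)}{\sin\alpha}\,e^{\varphi\cot\alpha}.$$
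Integration by parts gives $\gamma(b)=-\int\psi\,dG$, which is the stated expression. ∎

Numerically, the supremum is about $0.627$, near $\alpha=0.95$, so $C_2\approx2.54$. This exceeds the ratio 2.39 that [5] achieves for single windows.

*Steep costs:* Large exponents put most of the cost on the highest demands.

*Corollary 2:* For every $p>1$,
$$\frac{p}{1+\ln p}\le C_p^{1/p}<p .$$
Moreover, $C_p^{1/p}\sim p/\ln p$ as $p\to\infty$.

*Proof:* By (1), $\psi(b)$ is largest at $b=1/p$, where it equals $1/p$. Since $\gamma(b)>\psi(b)$, we have $\gamma_p>1/p$.

In Property 3 with $X_0=1$, we have $Z\le\min\{1,M_\infty/p\}$ and $\mathbb P(M_\infty>m)\le1/m$. Hence $\gamma_p\le(1+\ln p)/p$.

For the limit, fix $\zeta\in(0,1)$ and choose $b$ with $b^{q-1}=\zeta$. Put $\kappa:=\psi(b)$ and $\eta:=(\ln p)^{-2}$. As $p\to\infty$, we have $\kappa\sim\zeta/p$, eventually $b<\eta\le1/2$, and
$$\psi(\eta)\ge\psi(\eta)^q\ge\eta(\eta^{q-1}-q\zeta)=(1-\zeta-o(1))\eta .$$
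For $b\le v\le\eta$, the definition of $G$ gives $G(v)\ge(\kappa/\psi(v))^{1/(1-\eta)}\ge\kappa^{1+2\eta}/\psi(v)$. Therefore
$$\gamma_p\ge\kappa^{1+2\eta}\ln\frac{\psi(\eta)}{\kappa}=(\zeta-o(1))\frac{\ln p}{p}.$$
Let $\zeta\uparrow1$. ∎

Thus the bound $e^{O(p)}$ of speed scaling [3] cannot extend to general availability.

*Comparison with Online A1:* The classical example of [2] applies to the online algorithm of [1]. Let $D=0$. In slot $t$, let one EV arrive with deadline $T$, requirement $(T-t+1)^{-1/p}$, and a constant non-binding rate limit. Charging each EV on arrival shows that $L^*\le\sum_{m\le T}1/m$.

In Online A1, the prices and planned profiles stay constant over the remaining slots, whatever the number of iterations. When $m$ slots remain, the demand is
$$\sum_{j=m}^Tj^{-1-1/p}\ge p\big(m^{-1/p}-T^{-1/p}\big).$$
Bernoulli's inequality then gives $L\ge p^p(\sum_{m\le T}1/m-p^2)$. So Online A1 has ratio at least $p^p$. By Corollary 2, it is suboptimal for every $p>1$.

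## VI. Extensions

### A. Randomization and Arrival Statistics

Theorem 2 fixes the random instance before the protocol is chosen. It therefore covers protocols that know the distribution and, by conditioning on their coins, randomized protocols. Together with Lemma 2, it shows that $C_p$ is also the exact worst-case ratio between the expected cost of optimal stochastic control and that of perfect foresight, for arbitrarily correlated arrivals.

### B. Tracking a Given Profile

The tracking objective of [1] corresponds to a negative base demand. It admits no finite ratio; see [6] for a similar observation. Take the target $(1,1,1)$ and two unit EVs available in slots $\{1,2\}$ and $\{1,3\}$. In slot 2, announce a third unit EV that can charge only in slot 2, or one that can charge only in slot 3. Each case can be tracked exactly offline, but the two cases require different decisions in slot 1.

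## VII. Conclusions

For the costs $x^p$, nonnegative base demand and arbitrary time-varying rate limits, the optimal competitive ratio of online charging is $C_p$. For the quadratic cost, the ratio of Online A1 is at least 4, and other protocols can lower this to about 2.54 and no further. The protocol that attains $C_p$ is only shown to exist. Attaining it with an efficient price-based protocol remains open.

## Appendix

*Proof of Lemma 1:* Rescaling the weights alone changes neither side of the inequality, so assume $W=1$.

*Step 1: Stages.* For a large integer $k$, give step $s$
$$k_s:=\lfloor k(w_0+\dots+w_s)\rfloor-\lfloor k(w_0+\dots+w_{s-1})\rfloor$$
consecutive *stages*. There are $k$ stages on every path. The weights take finitely many values, so for large $k$ we have $k_s>0$ exactly when $w_s>0$.

Let $\tau_i$ be the step that owns stage $i$. These are bounded, nondecreasing stopping times, so $\pi_i:=V_{\tau_i}$ is a martingale in the filtration $\mathcal G_i:=\mathcal V_{\tau_i}$.

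Announce each request $e_a>0$ at the first stage $i$ with $\tau_i\ge a$. Such a stage exists, because the request is allocated to steps $s\ge a$ of positive weight. In particular $\tau_k\ge a$ whenever $e_a>0$, and so
$$\mathbb E\sum_ae_a\pi_k=J. \tag{11}$$

Spread each allocation $x_{a,s}$ evenly over the stages of step $s$, and let $z_i$ be the total in stage $i$. Define
$$K_k:=\mathbb E\sum_i\pi_i^q=\mathbb E\sum_sk_sV_s^q,\qquad A_k:=\mathbb E\sum_i\big(\mathbb E[z_i\mid\mathcal G_i]\big)^p=\mathbb E\sum_s\frac{\bar x_s^{\,p}}{k_s^{\,p-1}}.$$
Since $k_s/k\to w_s$, we have $K_k^{1/q}A_k^{1/p}\to K^{1/q}A^{1/p}$ as $k\to\infty$.

*Step 2: The instance.* Fix an integer $\ell$ and take one copy of the plan for each word $\nu\in\{1,\dots,\ell\}^k$. Attach an independent random seed to every word of length at most $k$, including the empty word. For $1\le i\le k$, copy $\nu$ uses the seed of $(\nu_1,\dots,\nu_{i-1})$ to extend its walk up to $\tau_i$, according to the correct conditional law. It uses the seed of $\nu$ for the rest of its walk.

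Call the $\ell$ words that agree with $\nu$ outside coordinate $i$ the *$i$-line* of $\nu$. The copies on an $i$-line have identical walks up to $\tau_i$. They use disjoint seeds afterwards, so their continuations are conditionally independent and identically distributed.

The slots of the instance are the $k\ell^k$ pairs $(i,\nu)$, ordered lexicographically. Each request $e_a>0$ of copy $\nu$ becomes an EV with requirement $e_a$, which arrives at the start of the stage in which the request is announced. In that stage and in every later stage $i$, its rate limit is $e_a$ on the slots $(i,\nu')$ with $\nu'$ on the $i$-line of $\nu$. Its rate limit is zero elsewhere. With $D=0$, this is a simple random instance.

*Step 3: Offline cost.* Let each EV spread its stage-$i$ allocation evenly over its $\ell$ available slots of that stage. The demand in slot $(i,\nu)$ is then the average of $z_i$ over the $i$-line of $\nu$. These $\ell$ variables are bounded and conditionally independent, with conditional mean $\mathbb E[z_i\mid\mathcal G_i]$. By the law of large numbers,
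$$\mathbb E L^*\le\ell^k(A_k+\epsilon_\ell),$$
where $\epsilon_\ell\to0$ as $\ell\to\infty$ for fixed $k$.

*Step 4: Online cost.* Give slot $(i,\nu)$ the price $\pi_i^\nu$ of copy $\nu$. Every stage-$i$ slot available to an EV of copy $\nu$ then has price $\pi_i^\nu$.

Let $\mathcal H_i$ be generated by the seeds of the words of length less than $i$. The stage-$i$ decisions of any online protocol are $\mathcal H_i$-measurable, and $\pi_i^\nu=\mathbb E[\pi_k^\nu\mid\mathcal H_i]$. Hence the expected total bill of the EVs of copy $\nu$ is unchanged if all their energy is priced at $\pi_k^\nu$. By (11), this bill equals $J$.

For the protocol supplied by (H), Hölder's inequality now gives
$$\ell^kJ=\mathbb E\langle\pi,y\rangle\le(\ell^kK_k)^{1/q}(\mathbb E L)^{1/p}\le\ell^k\rho_0K_k^{1/q}(A_k+\epsilon_\ell)^{1/p}.$$
Divide by $\ell^k$, let $\ell\to\infty$, and then let $k\to\infty$. ∎
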